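# Certifying Learning under Adaptive Distribution Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Input randomization certifies models against Wasserstein shifts of the data distribution. Its guarantees for poisoned training data assume that the samples are perturbed independently, whereas attacks that create "unlearnable" datasets optimize all perturbations jointly. We show that Gaussian input randomization removes this distinction, at a cost that does not depend on the dimension, and we determine that cost.

An adversary inspects $m$ samples and perturbs them within a $p$-Wasserstein budget. The learner keeps $n$ of them at random and adds noise. Once $m$ exceeds $n^{\gamma(p)}$, up to logarithmic factors, every guarantee of every learner against independent poisoning carries over to this adversary. Below that size some guarantee fails almost completely. The exponent is $1+4/p$ for $p\le2$, $2+4/(p+2)$ for $2\le p\le6$, $5/2$ for $6\le p<\infty$, and $2$ for $p=\infty$. For $p=\infty$, the threat model of unlearnable examples, the advantage of joint optimization is exactly of order $n/\sqrt m$. Without the noise, no dimension-free bound exists.

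## 1 Introduction

A party that releases a dataset can make it useless for training by adding small, carefully chosen perturbations [2]. Kumar, Levine, Goldstein and Feizi [1] gave a provable defense. They showed that a model whose input is randomized with Gaussian noise of scale $\sigma$ loses at most $\psi(\epsilon)=\operatorname{erf}(\epsilon/2\sqrt2\sigma)$ in accuracy under a Wasserstein shift of size $\epsilon$. The bound holds for every model and in every dimension.

To apply it to poisoning, they had to weaken the attack. The attack of [2] chooses each perturbation using the whole dataset, so the poisoned samples are not independent draws from a shifted distribution. The authors of [1] point out this obstacle and study an *offline* attack, which perturbs each sample separately. The difference is real. An *adaptive* attacker can hide information about some samples inside others, so that even a held-out validation set is no longer independent of the training set.

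We ask whether input randomization also protects against adaptive attackers, for arbitrary learners and in arbitrary dimension. The defense we study keeps $n$ random samples out of the $m$ released, adds Gaussian noise to them once, and runs the learner. We prove that, for a fixed ratio $\epsilon/\sigma$, an adaptive attack with a $p$-Wasserstein budget becomes indistinguishable from a mixture of offline attacks *with the same budget* at

$$
m=\tilde\Theta\big(n^{\gamma(p)}\big),\qquad
\gamma(p)=\begin{cases}
1+4/p, & 1\le p\le 2,\\
2+4/(p+2), & 2\le p\le 6,\\
5/2, & 6\le p<\infty,\\
2, & p=\infty.
\end{cases}\tag{1}
$$

Our results cover three settings.

**(i) A fixed budget for each sample (Theorem 1).** For $p=\infty$, the largest advantage of an adaptive attack is of order $\min\{1,n/\sqrt m\}$, with no logarithmic loss.

**(ii) A budget shared across samples (Theorem 2).** For every finite $p$, the advantage falls from nearly one to nearly zero within a polylogarithmic factor of $n^{\gamma(p)}$. The threshold is $n^5$ for the $W_1$ shifts of [1] and $n^3$ for $W_2$ shifts. The exponent jumps at $p=\infty$, so letting the perturbation size vary gives an adaptive attacker polynomially more power, however large $p$ is.

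**(iii) Limits on unlearnable datasets (Section 5).** Any training procedure that resists offline poisoning of its randomized inputs also resists jointly optimized poisoning. We also extend the accuracy certificate of [1] to adaptive attacks.

## 2 Related Work

The guarantees of [1], and those for adversarial training in [3], model poisoning as a shift of the population. The comparison of adaptive with oblivious (offline) adversaries was initiated by Blanc, Lange, Malik and Tan [4], who proposed subsampling as a reduction. Canonne et al. [6] separated the two adversaries for Gaussian mean testing.

The closest result to ours is due to Blanc and Valiant [5]. If each point has at most $N$ possible corruptions, they show that $m=O(n^4\log^2N/\delta^4)$ samples reduce the adaptive advantage to $\delta$. They also show that a dependence on $N$ is needed, and [7] gives a separation on an infinite domain. A Euclidean ball has $N=\infty$, and discretizing it makes $\log N$ grow with the dimension. Our theorems concern randomized inputs. In that setting they remove the dependence on the domain and give matching upper and lower bounds.

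A related problem is to estimate a dense constraint satisfaction problem from a sample [8]. Recent work gives the optimal rate for fixed arity and alphabet [10, 11], and polynomial bounds for growing arity [9]. In those terms, our arity $n$ grows, our alphabet is a continuum, and there is a global constraint.

Several of our tools have earlier sources. Extending a sampled solution greedily, one point at a time, appears in [12]. We combine it with the supersample method [13], PAC-Bayesian chaining [14], vector contraction [15] and offset complexities [16]. The lower bound in Theorem 1 exploits the empirical mean, in the spirit of [6]. The one in Theorem 2 adapts the annotated-stream protocol for the index problem [17]. Proposition 1 uses a change of measure familiar from adaptive data analysis [18].

## 3 Preliminaries and Notations

Let $\mathcal D$ be a distribution on $\mathcal X=\mathbb R^d\times\mathcal Y$, where $\mathcal Y$ is a finite set of labels. For $x\in\mathcal X$ and $a\in\mathbb R^d$, the point $x+a$ has the translated input and the same label. We write $|a|$ for the Euclidean norm and $g$ for a standard Gaussian vector. Fix $p\in[1,\infty]$, a budget $\epsilon$ and a noise scale $\sigma$, and put $s=\epsilon/\sigma$.

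An **offline attack** is a joint law of $(x,a)$ with $x\sim\mathcal D$ and $(\mathbb E|a|^p)^{1/p}\le\epsilon$. The possible laws of $x+a$ form the $W_p$-ball of radius $\epsilon$ around $\mathcal D$. The learner receives $n$ independent copies of $x+a+\sigma g$.

An **adaptive attack** observes independent samples $x_1,\dots,x_m\sim\mathcal D$ and then chooses $a_1,\dots,a_m$ with $(\frac1m\sum_i|a_i|^p)^{1/p}\le\epsilon$. The learner receives $x_i+a_i+\sigma g_i$ for $n$ distinct random indices $i$. The indices and the noise are drawn after the attack. For $p=\infty$, both constraints mean that every perturbation has norm at most $\epsilon$.

A **test** is a measurable function $f:\mathcal X^n\to[0,1]$. For example, $f$ may be the probability that a training algorithm returns a model with low clean accuracy. Let $\mathsf{Off}(f)$ and $\mathsf{Adapt}_m(f)$ be the suprema of $\mathbb Ef$ over the two kinds of attack. The **advantage of adaptivity** is

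$$
\Delta_p(n,m,s)=\sup_{d,\mathcal Y,\mathcal D,f}\big[\mathsf{Adapt}_m(f)-\mathsf{Off}(f)\big].
$$

### 3.1 Why the Noise Is Needed

Let $\sigma=0$ and $n=2$, and let $\mathcal D$ be uniform on $N\gg m$ widely separated points. Assign a direction to each set of at most $m$ points. The adaptive attacker moves every sample by $\epsilon$ in the direction assigned to the observed dataset. The test accepts if the second sample belongs to the set named by the first. It always accepts under this attack, while its offline value is at most $m/N+o(1)$ as the separation grows. Thus the advantage is one for every $m$.

## 4 Certified Robustness to Adaptive Shifts

We first state the result for a fixed perturbation size.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all $m\ge n\ge2$ and $s>0$,*

$$
c\min\Big\{1,\ \min(s,1)\frac n{\sqrt m}\Big\}\le\Delta_\infty(n,m,s)\le Ce^{3s^2}\frac n{\sqrt m}.
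$$

When the attacker may spread its budget unevenly, the threshold is larger.

**Theorem 2.** *Fix $p\in[1,\infty)$, $s>0$ and $\delta\in(0,1)$, and let $\gamma(p)$ be as in (1). There is $C=C(p,s,\delta)$ such that, for all $n\ge C$,*

$$
\begin{aligned}
\Delta_p(n,m,s)&\le\delta &&\text{if } m\ge n^{\gamma(p)}\log^Cn,\\
\Delta_p(n,m,s)&\ge1-\delta &&\text{if } n\le m\le n^{\gamma(p)}/\log^Cn.
\end{aligned}
$$

The proofs are in the appendix. For the upper bounds, we extend an optimal attack from $t$ samples to $t+1$ by giving the new sample its best perturbation. As $t\to\infty$, the attack becomes offline. The loss at each step is a generalization gap, and three facts keep it small. A bounded test has little sensitivity to a typical sample. Noisy samples reveal few bits about the dataset. Finally, under noise an attacker can save budget cheaply by shortening its perturbations.

The following informal count explains the exponents. The $n$ noisy samples can carry about $\kappa=n^{\max(1,2/p)}$ bits. About $q=n/r^p$ of them can be moved by $r\sigma$. Each of these carries $r^2$ bits, enough to prove a claim about a summary of the dataset of length $\kappa r^2$. The learner can check the budget they spend to relative precision $1/\min(q,r\sqrt q)$. Fitting the summary to the dataset saves more than this as long as

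$$
m\ll n\kappa r^2\min(q,r\sqrt q).
$$

Maximizing over $1\le r\le n^{1/p}$ gives $n^{\gamma(p)}$. When $p=\infty$, no sample moves far enough to be decoded reliably, and this mechanism is unavailable.

## 5 Hardness of Adaptive Unlearnability

The theorems hold for all tests, so they apply to any training procedure.

**Corollary 1.** *Write $\Delta=\Delta_p(n,m,s)$.*

1. *Under any adaptive attack, the law of the learner's input is at total variation distance at most $\Delta$ from the set of mixtures of laws produced by offline attacks.*
2. *Suppose that a learner reaches a given clean accuracy with probability at least $1-\alpha$ under every offline attack. Then it does so with probability at least $1-\alpha-\Delta$ under every adaptive attack.*

*Proof.* All the laws have densities. By Hahn–Banach separation in $L^1$, the total variation distance from a density to a convex set of densities is the largest margin by which a test separates them. This proves the first claim. For the second, let $f$ be the learner's probability of failure. ∎

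Corollary 1 ensures that learning succeeds. Checking the accuracy of a trained model is cheaper, because the unused samples can serve for validation. As in [1], let $h:\mathcal X\to[0,1]$ be the model's accuracy function and let $\bar h(x)=\mathbb Eh(x+\sigma g)$.

**Proposition 1.** *Train any model on the $n$ noisy samples. Let $\hat A$ be its accuracy on the other $m-n$ poisoned samples, each with one draw of noise. Put $B=s^2(n/\alpha)^{\max(1,2/p)}$. Under any adaptive attack, with probability at least $1-3\alpha$,*

$$
\mathbb E_{\mathcal D}\bar h\ \ge\ \hat A-\psi\Big(\frac{\epsilon m}{m-n}\Big)-2\sqrt{\frac{B+\log(1/\alpha)}{m-n}}.
$$

For $p\ge2$, this recovers the certificate of [1] to any fixed precision with $m=O(n)$.

## 6 Conclusion

Gaussian input randomization and subsampling reduce jointly optimized poisoning to an ordinary distribution shift, with a cost independent of the dimension. We have determined the exponent of this cost for every Wasserstein metric.

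Logarithmic factors remain for finite $p$, and we have not optimized the dependence on $\epsilon/\sigma$. The lower bounds concern this reduction and worst-case tests. Particular guarantees can be cheaper, as Proposition 1 shows.

## Appendix A: Extending an Attack by One Sample

In all appendices we scale so that $\sigma=1$ and $\epsilon=s$. We repeatedly use the Donsker–Varadhan inequality

$$
\mathbb E_{\mathbb P}X\le\mathsf{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^X.\tag{DV}
$$

For the upper bounds, we may assume that $f$ is symmetric, since the learner's input is exchangeable. We may also assume that $\mathcal D$ has finite support. Indeed, replacing $x$ by a finitely valued approximation $\bar x$ changes both $\mathsf{Adapt}_m$ and $\mathsf{Off}$ by at most $n\,\mathbb E\,\mathsf{TV}(x+g,\bar x+g)$, which can be made arbitrarily small.

If $p=\infty$, put $R=s$, $c(a)=0$ and $L=0$. The constants hidden in $\lesssim$ are then absolute. If $p<\infty$, they may depend on $p,s,\delta$, and we put

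$$
R=s(n/\delta)^{1/p},\qquad c(a)=(|a|/s)^p,\qquad\kappa=n^{\max(1,2/p)},\qquad L=C_0\kappa,
$$

where $C_0\ge1$ is a large constant. For a random vector $a$ and $p<\infty$,

$$
|a|\le R\ \text{ and }\ \mathbb Ec(a)\le2\quad\Longrightarrow\quad n\,\mathbb E|a|^2\lesssim\kappa.\tag{2}
$$

This follows from Jensen's inequality if $p\ge2$, and from $|a|^2\le R^{2-p}|a|^p$ otherwise.

For $z\in\mathcal X^t$, let $U(z)$ be the expectation of $f$ on $n$ distinct random entries of $z$ with noise added. Write $\operatorname{avg}$ for the average over $i\le t$. With the penalty $P(u)=L(u-1)_+^2$, define

$$
V_t=\mathbb E_{x\sim\mathcal D^t}\max_{|a_i|\le R}\big[U(x+a)-P(\operatorname{avg}c(a_i))\big].
$$

**Lemma 1.** *We have $\mathsf{Adapt}_m(f)\le V_m+\delta$ and $\limsup_tV_t\le\mathsf{Off}(f)+\delta$. For $p=\infty$, both hold without $\delta$.*

*Proof.* At most a $\delta/n$ fraction of the perturbations of an adaptive attack exceed $R$, and none do if $p=\infty$. Setting them to zero changes $U$ by at most $\delta$. This gives the first claim.

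For the second, take a maximizer on $t$ samples. Draw $x\sim\mathcal D$, and draw $a$ from the empirical law of the perturbations given to $x$, with $a=0$ if $x$ was not seen. Let $w$ be the value of $f$ under this independent attack, and let $u=\mathbb Ec(a)$.

The empirical law of the $x_i$ converges to $\mathcal D$ in total variation, $c$ is bounded, and sampling with replacement changes $U$ by at most $n^2/t$. Hence the maximum differs from $w-P(u)$ by $o(1)$ in expectation.

If $u\le1$, then $w\le\mathsf{Off}(f)$. If $u>2$, then $w-P(u)\le0$. If $1<u\le2$, the perturbation $a/u$ defines an offline attack. The total variation between two standard Gaussians is at most the distance between their means. So, by (2),

$$
w-\mathsf{Off}(f)\le(u-1)\sqrt{n\mathbb E|a|^2}\le C(u-1)\sqrt\kappa\le P(u)+\delta
$$

when $C_0$ is large enough. ∎

Now fix $t\ge n^2$ and a maximizer $a_1,\dots,a_t$, chosen as a function of the sample. Put $z_i=x_i+a_i$, $U=U(z)$, $c_i=c(a_i)$ and $\bar c=\operatorname{avg}c_i$. Comparison with $a=0$ gives $P(\bar c)\le1$. Therefore $\bar c\le2$ and

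$$
\lambda:=P'(\bar c)/n\le2\sqrt L/n.
$$

Let $\lambda_0=L/(\delta t)$, and let $\lambda'$ be the least multiple of $\lambda_0$ that is at least $\lambda+\lambda_0$. It takes at most $4t$ values. For $p=\infty$, set $\lambda=\lambda_0=\lambda'=0$.

Let $G(y)$ be the expectation of $f$ on $y$ together with $n-1$ distinct random noisy entries of $z$. Define

$$
F(y)=\mathbb E_gG(y+g)-U,\qquad
\varphi(x)=\max_{|a|\le R}\big[F(x+a)-\lambda'c(a)\big],\qquad
\pi_i=F(z_i)-\lambda c_i.
$$

Thus $\varphi\in[-1,1]$ is the best payoff available at a new point, and $\pi_i\le1$ is the payoff at an old one. For a fresh point $x'\sim\mathcal D$, put

$$
\Gamma_t=\mathbb E[\operatorname{avg}\pi_i-\varphi(x')].
$$

**Lemma 2.** $\displaystyle V_t-V_{t+1}\le\frac n{t+1}\Gamma_t+\frac{n^2+4L}{t^2}$.

*Proof.* Append $x'$ with the perturbation $a$ that attains $\varphi(x')$. Then $U$ changes by $\frac n{t+1}F(x'+a)$. Since $P'$ is $2L$-Lipschitz and $c(a)\le n/\delta$, the penalty grows by at most

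$$
\frac{n\lambda(c(a)-\bar c)}{t+1}+\frac{L(c(a)^2+\bar c^2)}{(t+1)^2}
\le\frac n{t+1}\big(\lambda'c(a)-\lambda\bar c\big)+\frac{4L}{t^2}.
$$

Hence $V_{t+1}\ge V_t+\frac n{t+1}\mathbb E[\varphi(x')+\lambda\bar c]-4L/t^2$.

A random index meets the $n-1$ indices defining $G$ with probability at most $n/t$, so $|\operatorname{avg}F(z_i)|\le n/t$. This gives $\lambda\bar c\ge-\operatorname{avg}\pi_i-n/t$, and the lemma follows. ∎

We estimate $F$ from small pieces of the dataset. A **seed** $Z=(Y_1,\dots,Y_{2n-1})$ consists of $2n-1$ distinct random entries of $z$ with noise added. Let $\nu$ be its law given the sample. Define

$$
H(y,Z)=\operatorname*{mean}_{|J|=n-1}f(y,Y_J)-\operatorname*{mean}_{|J|=n}f(Y_J),
\qquad v_i=\frac1n+\mathbb E_{g,Z}H(z_i+g,Z)^2.
$$

The function $H$ does not depend on the sample. It satisfies $|H|\le1$ and $\mathbb E_ZH(y,Z)=G(y)-U$.

**Lemma 3.** *We have $\operatorname{avg}v_i\le4/n$ and $|\pi_i|\le(1+2|a_i|)\sqrt{v_i}$.*

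*Proof.* Fix points $y_1,\dots,y_{2n}$. Let $J$ be a random $n$-subset of $[2n]$, and let $\xi_l=\pm1$ record whether $l\in J$. Then

$$
H(y_l,y_{-l})=2\,\mathbb E\big[(f(y_J)-\tfrac12)\xi_l\big].
$$

The Gram matrix of the $\xi_l$ has norm $2n/(2n-1)\le2$. Bessel's inequality therefore gives $\sum_lH(y_l,y_{-l})^2\le2$.

A random index $i$ lies in the seed with probability at most $2n/t\le2/n$. Otherwise, $z_i+g$ and the seed are $2n$ exchangeable points, and the conditional mean of $H^2$ is at most $1/n$. This proves the first claim.

Jensen's inequality gives $\mathbb E_g(G(z_i+g)-U)^2\le v_i$, so $|F(z_i)|\le\sqrt{v_i}$. Let $G_i$ be $G$ with index $i$ excluded, so that $|G_i-G|\le n/t\le\sqrt{v_i}$. As a function of $z_i$, the quantity $U(z)$ equals a constant plus $\frac nt\mathbb E_gG_i(z_i+g)$.

Shortening $a_i$ is feasible and cannot increase the objective. For $p<\infty$, differentiating in this direction gives

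$$
p\lambda c_i\le\mathbb E_g\big[\langle g,a_i\rangle(G_i(z_i+g)-U)\big]\le2|a_i|\sqrt{v_i}.
$$

This proves the second claim. ∎

To compare old and new points, draw $t$ independent pairs $(x_i^+,x_i^-)\sim\mathcal D^2$ and independent uniform signs $\xi_i$. Set $x_i=x_i^{\xi_i}$ and $x_i'=x_i^{-\xi_i}$. Let $\nu_0$ be the law of a seed in which each selected $z_i$ is replaced by a uniformly chosen member of the $i$th pair. This law does not depend on the signs. By convexity of relative entropy,

$$
\mathsf{KL}(\nu\|\nu_0)\le(2n-1)\big(\tfrac12\operatorname{avg}|a_i|^2+\log2\big)\le\kappa_0.\tag{3}
$$

Here $\kappa_0=n(s^2+2)$ if $p=\infty$, and $\kappa_0=C\kappa$ otherwise, by (2).

Let $Z_1,Z_2,\dots$ be independent seeds given the sample. Put $B_T=T\kappa_0+\log(4t)$, omitting the logarithm if $p=\infty$.

**Lemma 4.** *Let $u:\mathcal X\to[-w,w]$ be determined by $(\lambda',Z_1,\dots,Z_T)$, and suppose that $u\ge0$ everywhere or $u\le0$ everywhere. Let $\tilde u_i$ be any random variables with $-w\le\tilde u_i\le u(x_i)$. Then*

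$$
\mathbb E[\operatorname{avg}\tilde u_i-u(x')]\lesssim\sqrt{\frac{B_T}t\,\mathbb E\operatorname{avg}\tilde u_i^2}+\frac{wB_T}t.
$$

*If $u\ge0$ and all $\tilde u_i\ge0$, the last term can be omitted.*

*Proof.* Let $\rho(y)=\log(2-e^{-y})$. On $[-1/4,\infty)$, this function is increasing and satisfies $\rho(y)\ge y-3y^2$. For $y,y'$ of the same sign in this interval,

$$
\tfrac12\big(e^{\rho(y)-y'}+e^{\rho(y')-y}\big)=1-(1-e^{-y})(1-e^{-y'})\le1.
$$

Take $0<\eta\le1/(4w)$, or any $\eta>0$ in the nonnegative case. Put $X=\sum_i[\rho(\eta u(x_i))-\eta u(x_i')]$.

Consider the reference law in which $\lambda'$ is uniform on its grid and the seeds have law $\nu_0$, independently of the signs. Averaging over the signs shows that $\mathbb Ee^X\le1$ under this law. By (3) and (DV), $\mathbb EX\le B_T$ under the true law. Consequently,

$$
\mathbb E[\operatorname{avg}\tilde u_i-u(x')]\le3\eta\,\mathbb E\operatorname{avg}\tilde u_i^2+\frac{B_T}{\eta t}.
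$$

Optimizing over $\eta$ completes the proof. ∎

## Appendix B: Proof of Theorem 1

### B.1 Upper Bound

We may assume $m\ge n^2$. By Lemmas 1 and 2, it suffices to prove $\Gamma_t\lesssim e^{3s^2}/\sqrt t$ for $t\ge n^2$ and sum over $t\ge m$.

**A Hilbert seminorm.** For a bounded function $u$ and independent standard Gaussians $g',g''$, define

$$
\|u\|_x^2=\mathbb E_{g'}\Big(\mathbb E_{g''}\,u\big(x+(g'+g'')/\sqrt2\big)\Big)^2.
$$

For every $|a|\le s$,

$$
e^{-s^2}|\mathbb Eu(x+a+g)|\le\|u\|_x\le e^{s^2}\big(\mathbb Eu(x+a+g)^2\big)^{1/2}.\tag{4}
$$

The first inequality is Cauchy–Schwarz, because the likelihood ratio of $\mathcal N(a,I/2)$ to $\mathcal N(0,I/2)$ has second moment $e^{2|a|^2}$.

For the second, we use Gaussian hypercontractivity [19]: the noise operator with correlation $r$ is a contraction from $L^{1+r^2}$ to $L^2$. Thus $\|u\|_x\le(\mathbb E|u(x+g)|^{3/2})^{2/3}$. Hölder's inequality finishes the argument, since the likelihood ratio of $\mathcal N(0,I)$ to $\mathcal N(a,I)$ has fourth moment $e^{6|a|^2}$.

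By (4) and Lemma 3, $\mathbb E\operatorname{avg}\|H(\cdot,Z)\|_{x_i}^2\le4e^{2s^2}/n$. Apply Lemma 4 with $T=w=1$, $u(x)=-\|H(\cdot,Z)\|_x^2$ and $\tilde u_i=u(x_i)$. It gives

$$
\mathbb E\|H(\cdot,Z)\|_{x'}^2\lesssim e^{2s^2}/n+\kappa_0/t\lesssim e^{2s^2}/n.
$$

Hence $Q(Z):=\sum_{i,\pm}\|H(\cdot,Z)\|_{x_i^\pm}^2$ satisfies

$$
\mathbb EQ(Z)\lesssim e^{2s^2}t/n.\tag{5}
$$

**Gaussian comparison.** Condition on the pairs. The $2^t$ choices of signs give a finite family of laws $\nu$, each satisfying (3). Write

$$
H_\nu=\int H(\cdot,Z)\,d\nu,\qquad
\varphi_\nu(x)=\max_{|a|\le s}\mathbb EH_\nu(x+a+g),\qquad
D_i(\nu)=\varphi_\nu(x_i^+)-\varphi_\nu(x_i^-).
$$

By (4),

$$
\sum_i(D_i(\nu)-D_i(\nu'))^2\le2e^{2s^2}\sum_{i,\pm}\|H_\nu-H_{\nu'}\|_{x_i^\pm}^2.\tag{6}
$$

Regard $H(\cdot,Z)$ as a vector in the direct sum of the $2t$ Hilbert spaces. Let $W(Z)$ be a jointly measurable version of the isonormal Gaussian process evaluated at this vector. It has variance $Q(Z)$.

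We use the Sudakov–Fernique inequality [20, Theorem 2.2.3]: of two Gaussian vectors with the same mean, the one whose increments all have larger variance has the larger expected maximum. By Jensen's inequality, replacing the signs below by standard Gaussians times $\sqrt{\pi/2}$ can only increase the expectation. Together with (6), this gives, for every $\theta>0$,

$$
\mathbb E_\xi\max_\nu\Big[\sum_i\xi_iD_i(\nu)-e^{s^2}\theta\!\int\! Q\,d\nu\Big]
\le\frac{2e^{s^2}}\theta\,\mathbb E\max_\nu\int\Big(\theta W-\frac{\theta^2}2Q\Big)d\nu
\le\frac{2e^{s^2}\kappa_0}\theta.
$$

The last step uses (DV) with reference $\nu_0$, Jensen's inequality and $\mathbb Ee^{\theta W(Z)-\theta^2Q(Z)/2}=1$.

Since $\pi_i\le\varphi(x_i)$, we obtain

$$
t\Gamma_t\le e^{s^2}\big(2\kappa_0/\theta+\theta\,\mathbb EQ(Z)\big).
$$

Optimizing over $\theta$ and using (5) yields $\Gamma_t\lesssim e^{2s^2}\sqrt{(s^2+2)/t}$, as required.

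### B.2 Lower Bound

Let $x=(Ab,0)\in\mathbb R^n\times\mathbb R^n$, where $b$ is uniform on $\{\pm1\}^n$, and let $A\to\infty$. In this limit, the test reads each $b$ without error. All ties below are broken at random.

The attacker computes the coordinatewise majority $z$ of the $m$ vectors $b$ and moves every sample by $(0,sz/\sqrt n)$. The test computes the coordinatewise majority $u$ of the vectors $b$ in its first $\lfloor n/2\rfloor$ samples. It lets $w$ be the vector of signs of the sum of the second blocks of the remaining samples. It accepts if $\sum_lu_lw_l>0$.

Under an offline attack, $u$ is uniform and independent of $w$, so the acceptance probability is $1/2$.

Under the adaptive attack, the products $u_lw_l$ are independent, with mean $\mu=\mathbb E[u_lz_l]\,\mathbb E[w_lz_l]$. The sum defining $w_l$ has signal-to-noise ratio at least $s/\sqrt2$, so $\mathbb E[w_lz_l]\gtrsim\min(s,1)$. Let $S$ and $S'$ be independent sums of $\lfloor n/2\rfloor$ and $m-\lfloor n/2\rfloor$ uniform signs. The usual estimate of central binomial probabilities gives

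$$
\mathbb E[u_lz_l]\ge\tfrac12\mathbb P(S\ne0,\ |S'|\le|S|)\gtrsim\mathbb E\min(1,|S|/\sqrt m)\gtrsim\sqrt{n/m}.
$$

A majority of $n$ independent signs with mean $\mu$ is positive with probability at least $\frac12+c\min(1,\mu\sqrt n)$. This proves the lower bound. ∎

## Appendix C: Proof of the Upper Bound in Theorem 2

Put

$$
\beta=\min\{3,\max\{1,p/2\}\},\qquad\tau=\frac\kappa n\,n^{-(\beta-1)/(\beta+1)}.
$$

Then $n^{\gamma(p)}=n^2\kappa\tau$ and $\tau\ge\max(n^{-1/2},n^{2/p-1})$. Let $n$ be large and $t\ge n^{\gamma(p)}$, so that $n\kappa/t\le\tau$. Write $A\preceq B$ for $A\lesssim B\log^Ct$. We will prove

$$
\Gamma_t\preceq\sqrt{\kappa\tau/t}.\tag{7}
$$

Summing Lemma 2 over $t\ge m$ and applying Lemma 1 then gives

$$
\mathsf{Adapt}_m(f)-\mathsf{Off}(f)\le2\delta+C\sqrt{n^{\gamma(p)}/m}\,\log^Cm.
$$

The upper bound follows after replacing $\delta$ by $\delta/3$.

Let $k_i=|a_i|^2/2+\log t$. From $\bar c\le2$, (2), Lemma 3 and $|a_i|\le R$, we have

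$$
\operatorname{avg}k_i^\beta\preceq\kappa/n,\qquad
\operatorname{avg}v_ik_i\preceq\tau,\qquad
\pi_i^2\lesssim v_ik_i.\tag{8}
$$

**Step 1: Lower confidence bounds for $\varphi$.** Let $T$ range over the powers of two from $1$ to $T_*$, the least power of two that is at least $t/\kappa$. Let $\eta$ range over the powers of two in $[1/t,1/2]$. Define

$$
\varphi_T(x)=\max_{|a|\le R,\ \eta}\Big[\frac1T\sum_{l\le T}\mathbb E_g(H-\eta H^2)(x+a+g,Z_l)-\frac{|a|^2/2+\log t}{\eta T}-\lambda'c(a)\Big]
$$

and $\Phi_T=\max_{T'\le T}\varphi_{T'}$. The function $\Phi_T$ is determined by $(\lambda',Z_1,\dots,Z_T)$. We claim that

$$
\mathbb P\big(\Phi_{T_*}(x')>\varphi(x')\big)\preceq1/t.\tag{9}
$$

To see this, fix the sample, $x'$, $T$ and $\eta$, and put

$$
X(y)=\sum_{l\le T}(\eta H-\eta^2H^2)(y,Z_l)-\eta T(G(y)-U).
$$

Since $e^{u-u^2}\le1+u$ for $u\ge-1/2$, we have $\mathbb Ee^{X(y)}\le1$ for each $y$. By Markov's inequality, $\mathbb E_ge^{X(x'+g)}\le t$ except with probability $1/t$. In that case (DV) gives $\mathbb E_gX(x'+a+g)\le|a|^2/2+\log t$ for all $a$ simultaneously. A union bound over $T$ and $\eta$ proves (9).

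Next, we bound the error at the sample points. Let $\hat F_i$ and $\hat v_i$ be the averages over $l\le T$ of $\mathbb E_gH(z_i+g,Z_l)$ and $\mathbb E_gH(z_i+g,Z_l)^2$. Take $a=a_i$, and choose $\eta$ within a factor of two of $\min\{1/2,\sqrt{k_i/(T\hat v_i)}\}$. This gives

$$
\Phi_T(x_i)\ge\pi_i-e_{T,i}-Ck_i/T,\qquad
e_{T,i}=|\hat F_i-F(z_i)|+C\sqrt{\hat v_ik_i/T}+2\lambda_0c_i.\tag{10}
$$

Given the sample, $\hat F_i$ has mean $F(z_i)$ and variance at most $v_i/T$, and $\hat v_i$ has mean at most $v_i$. Also, $T\lambda_0^2\operatorname{avg}c_i^2\lesssim n\kappa/t\le\tau$. By (8),

$$
T\,\mathbb E\operatorname{avg}e_{T,i}^2\preceq\tau.\tag{11}
$$

**Step 2: Splitting the payoff into layers.** Let $w_0$ be the power of two in $[n^{-1/2},2n^{-1/2})$. Divide $[-1,1]$ into the two *central* layers $\pm[0,w_0]$ and the layers $\pm[w,2w]$ for $w=w_0,2w_0,\dots,1/2$.

For a layer $I$, let $\chi_I(y)=\int_0^y\mathbf 1_I$. This function is nondecreasing, $1$-Lipschitz and of constant sign. Moreover, $\sum_I\chi_I(\varphi)=\varphi$ and $\sum_I\chi_I(\pi_i)\ge\pi_i$. There are $O(\log n)$ layers, so (7) follows if each $\chi=\chi_I$ satisfies

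$$
\mathbb E[\operatorname{avg}\chi(\pi_i)-\chi(\varphi(x'))]\preceq\sqrt{\kappa\tau/t}.\tag{12}
$$

Fix a layer of width $w$, and put $b=(nw^2)^{1/(\beta+1)}\ge1$. Let $T_0$ be the least power of two that is at least $b/w$. Since $b/w\le\sqrt n\le t/\kappa$, we have $T_0\le T_*$.

Let $S=[t]$ for a central layer, and $S=\{i:|\pi_i|\ge w/2\}$ otherwise. For any fixed constant $c>0$, we claim that

$$
w\operatorname{avg}\big[k_i\mathbf 1\{k_i\ge cb\}+(k_i+b)\mathbf 1\{i\in S\}\big]\preceq\tau.\tag{13}
$$

For a central layer, $b\le2$, and the left side is $\preceq n^{-1/2}\kappa/n\le\tau$.

For any other layer, (8) shows that each $i\in S$ has $k_i\ge b$ or $v_i\gtrsim w^2/b$. The bracket in (13) is therefore $\lesssim k_i^\beta b^{1-\beta}+b^2v_i/w^2$. Using (8), Lemma 3 and $nw^2=b^{\beta+1}$, we bound the left side of (13), up to logarithms, by

$$
\frac\kappa n\,wb^{1-\beta}=\tau w^{(3-\beta)/(\beta+1)}\le\tau.
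$$

This proves (13).

Now define

$$
y_{T,i}=\chi\big(\min\{\Phi_T(x_i),\pi_i\}\big),\qquad d_{T,i}=\chi(\pi_i)-y_{T,i}.
$$

By (10), $0\le d_{T,i}\le\min\{w,e_{T,i}+Ck_i/T\}$. Suppose that $i\notin S$ and $Ck_i/T<w/4$. Since $\chi$ then vanishes on $(-w,w)$, we have $d_{T,i}=0$ unless $e_{T,i}\ge w/4$. Thus $d_{T,i}\le4e_{T,i}$ in this case.

For $T\ge T_0$, the inequality $Ck_i/T\ge w/4$ implies $k_i\ge cb$. Since $T\min(w,k_i/T)^2\le wk_i$, in all cases

$$
Td_{T,i}^2\lesssim Te_{T,i}^2+wk_i\mathbf 1\{i\in S\text{ or }k_i\ge cb\}.
$$

We also have $|y_{T_0,i}|\le w\mathbf 1\{i\in S\}+d_{T_0,i}$. Combining these bounds with (11) and (13) gives

$$
T\,\mathbb E\operatorname{avg}d_{T,i}^2\preceq\tau\quad(T_0\le T\le T_*),\qquad
T_0\,\mathbb E\operatorname{avg}y_{T_0,i}^2\preceq\tau.\tag{14}
$$

**Step 3: Chaining.** Write

$$
\chi(\pi_i)=y_{T_0,i}+\sum_{T_0\le T<T_*}(y_{2T,i}-y_{T,i})+d_{T_*,i}.
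$$

We transfer the terms to a fresh point using Lemma 4, noting that $B_T\preceq T\kappa$.

For the first term, take $u=\chi(\Phi_{T_0})$ and $\tilde u_i=y_{T_0,i}$. By (14), the error is $\preceq\sqrt{\kappa\tau/t}+b\kappa/t$. The second summand is at most the first, because $b\le\sqrt n$ and $n\kappa/t\le\tau$.

For each increment, take $u=\chi(\Phi_{2T})-\chi(\Phi_T)\ge0$ and $\tilde u_i=y_{2T,i}-y_{T,i}$. Then $0\le\tilde u_i\le\min\{u(x_i),d_{T,i}\}$. The nonnegative case of Lemma 4 and (14) give an error $\preceq\sqrt{\kappa\tau/t}$.

For the last term, (14) gives $\mathbb E\operatorname{avg}d_{T_*,i}\preceq\sqrt{\tau/T_*}\le\sqrt{\kappa\tau/t}$.

There are $O(\log t)$ terms, and the functions $u$ sum to $\chi(\Phi_{T_*})$. By (9), $\mathbb E[\chi(\Phi_{T_*}(x'))-\chi(\varphi(x'))]\preceq1/t$. This proves (12), and hence (7). ∎

## Appendix D: Proof of the Lower Bound in Theorem 2

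Limits in this appendix are as $n\to\infty$, with $p,s,\delta$ fixed.

**Parameters.** Let $\ell=\log n$, and choose lengths

$$
(r_1,r_2)=\begin{cases}
\big((n/\ell^{10})^{1/p},\ (n/\ell^{10})^{1/p}\big),&p\le2,\\
\big(n^{1/(p+2)},\ \ell^2\big),&2<p\le6,\\
(\ell^2,\ \ell^2),&p>6.
\end{cases}
$$

For $l=1,2$, put $q_l=n/r_l^p$ and $k_l=\lfloor r_l^2/\ell\rfloor$. Define

$$
\eta=\ell^2\max_l\Big(\frac1{q_l}+\frac1{r_l\sqrt{q_l}}\Big),\quad
B=\Big\lceil\frac{\eta q_1q_2}\ell\Big\rceil,\quad
M=Bk_1k_2,\quad
m_0=\frac{nM}{q_1\eta^2\ell}.
$$

Then $\eta\to0$, $q_1\to\infty$ and $q_1\le q_2\le B$. Up to powers of $\ell$, the value of $1/\eta$ in the three cases is $1$, $n^{2/(p+2)}$ and $\sqrt n$. Again up to powers of $\ell$, $m_0$ equals $nq_2r_1^2r_2^2/\eta$, and hence $n^{\gamma(p)}$.

Fix $n\le m\le m_0$. Define $\theta\asymp1$ by

$$
\theta\big[2+(2^p-1)(\tfrac12-\eta)\big]=s^p,\tag{15}
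$$

and put $\alpha_l=\theta/r_l^p=\theta q_l/n$.

**The distribution.** There are three types of point. Within each type, the identity of the point is uniform.

* A *row point* (type 1) has probability $\alpha_1$. Its identity is a cell $(b,i,j)\in[B]\times[k_2]\times[k_1]$ together with a bit $e$.
* A *check point* (type 2) has probability $\alpha_2$. Its identity is a pair $(b,v)\in[B]\times\mathbb F_2^{k_1}$.
* The remaining mass lies on one idle point.

We store the identity in one coordinate. Its values are spaced so widely that, under any offline attack, all $n$ identities are read correctly with probability $1-o(1)$. Markov's inequality makes this possible. The other coordinates are zero and form two blocks, with block $l$ indexed by $\mathbb F_2^{k_l}$.

A point of type $l$ gives an *answer* $u\in\mathbb F_2^{k_l}$ by moving along coordinate $u$ of block $l$. Each answer has a required length $\rho$. For a check point, $\rho=r_2$. For a row point, the answer is *short*, with $\rho=r_1$, if $u_j=e$. Otherwise it is *long*, with $\rho=2r_1$.

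A row point $(b,i,j,e)$ with answer $u$ *conflicts* with a check point $(b,v)$ with the same $b$ and answer $u'$ if $\langle u,v\rangle\ne u'_i$ in $\mathbb F_2$.

**The test.** For an observed point $y$ of type $l$, read its answer $u$ as the index of the largest coordinate in block $l$. Accept if all of the following hold.

1. Every such point has $|y_u-\rho|\le\ell$, and all other coordinates of its block have absolute value at most $r_l/10$.
2. In each of the three classes (short, long, check), the sum of $y_u-\rho$ is at least $-\ell\sqrt{q_l}$.
3. There are no conflicts.

**An adaptive attack passes.** For each $b$, form a matrix $A_b\in\mathbb F_2^{k_2\times k_1}$ whose $(i,j)$ entry is a majority bit among the sampled row points in cell $(b,i,j)$. A row point answers with row $i$ of $A_b$, and a check point answers with $A_bv$. Each moves by exactly its required length. These answers never conflict.

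A Gaussian union bound shows that, with probability $1-o(1)$, all answers are read correctly and condition 1 holds. Condition 2 holds with probability $1-o(1)$ by Chebyshev's inequality.

It remains to check the budget. The signed count $S$ of the bits in one cell satisfies $\mathbb ES^2=\mu:=m\alpha_1/M$ and $\mathbb ES^4\le\mu+3\mu^2$. Hölder's inequality gives $\mathbb E|S|\ge\mu/\sqrt{1+3\mu}$. The expected number of long answers is therefore at most

$$
m\alpha_1(\tfrac12-\eta'),\qquad\eta'=\frac1{2\sqrt{1+3\mu}}.
$$

Since $\mu\le\theta/(\eta^2\ell)$ and $\eta\to0$, we have $\eta'/\eta\to\infty$. By (15), the average cost $X=\frac1m\sum|a|^p$ has mean at most $s^p-c\eta'$.

Adding or removing a point of type $l$ changes the total cost by $O(r_l^p)$. The Efron–Stein inequality gives

$$
\operatorname{Var}X\lesssim\frac1m\sum_l\alpha_lr_l^{2p}\lesssim\frac1{m\alpha_1}.
$$

Hence $\mathbb P(X>s^p)\lesssim1/(m\alpha_1)+1/M=o(1)$. The attacker does nothing in this event. It follows that $\mathsf{Adapt}_m(f)=1-o(1)$.

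**Every offline attack fails.** Suppose that an offline attack is accepted with probability at least $\delta/2$. Define the *intended answer* $u$ of a non-idle point as the index of the largest coordinate of its perturbation $a$ in the relevant block. Let $\rho$ be the corresponding length, and call $a$ *regular* if $|a_u-\rho|\le2\ell$.

With probability $1-o(1)$, each observed non-idle point has noise at most $r_l/10$ in absolute value throughout its block, and at most $\ell$ at its intended answer. On this event, condition 1 forces the coordinate of $a$ at the answer read to be at least $0.9r_l-\ell$, and all others in the block to be at most $r_l/5$. So the answers read are the intended ones, and all perturbations are regular. Acceptance with constant probability therefore implies

$$
\mathbb P(\text{not regular}\mid\text{type }l)\lesssim1/q_l.\tag{16}
$$

For a class $\mathcal C$ of type $l$, put

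$$
\zeta_{\mathcal C}=\mathbb E\big[(a_u-\rho)\mathbf 1\{\text{regular and in }\mathcal C\}\mid\text{type }l\big].
$$

The sum of $a_u-\rho+g_u$ over the regular observed points in $\mathcal C$ has mean $\theta q_l\zeta_{\mathcal C}$ and variance $O(q_l\ell^2)$. By condition 2, this sum is at least $-\ell\sqrt{q_l}$ with constant probability. Chebyshev's inequality then gives

$$
\zeta_{\mathcal C}\ge-C\ell/\sqrt{q_l}.\tag{17}
$$

By convexity, $|a|^p\ge\rho^p+p\rho^{p-1}(a_u-\rho)$. Apply this to regular perturbations, and use (16), (17) and the definition of $\eta$. We obtain

$$
\mathbb E[|a|^p\mid\text{type }l]\ge\mathbb E[\rho^p\mid\text{type }l]-o(\eta)r_l^p.
$$

Let $\omega$ be the probability that a row point intends a long answer. The budget constraint gives $s^p\ge\theta[2+(2^p-1)\omega-o(\eta)]$. Comparison with (15) yields $\omega\le(1-\eta)/2$ for large $n$.

For each cell, let $P_0$ and $P_1$ be the laws of the intended answer given $e=0$ and $e=1$. The probability of a long answer in that cell is

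$$
\tfrac12\big(P_0(u_j=1)+P_1(u_j=0)\big)\ge\tfrac12\big(1-\mathsf{TV}(P_0,P_1)\big).
$$

So $\mathsf{TV}(P_0,P_1)$ is at least $\eta$ on average over the cells.

Draw $u^0\sim P_0$ and $u^1\sim P_1$ independently of a check point $(b,v)$. They differ with probability at least $\mathsf{TV}(P_0,P_1)$. When they differ, $\langle u^0,v\rangle\ne\langle u^1,v\rangle$ for half of all $v$. One of them then conflicts with the check point, whatever its answer. Thus a random row point and a random check point with the same $b$ conflict with probability at least $\eta/4$.

Let $N$ count the conflicts between intended answers among the $n$ samples. Then

$$
\mathbb EN\ge n(n-1)\alpha_1\alpha_2\frac{\eta}{4B}\gtrsim\ell.
$$

Disjoint pairs are independent. Given one conflicting pair, the expected number of other non-idle samples with the same $b$ is at most $\theta(q_1+q_2)/B=O(1)$. Hence $\operatorname{Var}N\lesssim\mathbb EN$, and $\mathbb P(N=0)=o(1)$.

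This contradicts acceptance with probability $\delta/2$. For large $n$, we conclude that $\mathsf{Off}(f)\le\delta/2$ and $\mathsf{Adapt}_m(f)\ge1-\delta/2$. ∎

## Appendix E: Proof of Proposition 1

Let $I$ be the set of training indices. Markov's inequality gives $\sum_{i\in I}|a_i|^2\le B$ with probability at least $1-\alpha$. For $p<2$, this uses $\sum|a_i|^2\le(\sum|a_i|^p)^{2/p}$.

Put $u=\sqrt{(B+\log(1/\alpha))/(m-n)}$. Let $E$ be the event that the average of $\bar h(x_i)$ over $i\notin I$ exceeds $\mathbb E_{\mathcal D}\bar h+u$. Let $\mathbb Q$ be the law under which the model is trained on $(x_i+g_i)_{i\in I}$ instead. Under $\mathbb Q$, the model is independent of the clean validation points. Hoeffding's inequality gives $\mathbb Q(E)\le e^{-2(m-n)u^2}$.

Given the sample, the attack and $I$, the likelihood ratio of the true training data to the data under $\mathbb Q$ has second moment $\exp(\sum_{i\in I}|a_i|^2)$. By Cauchy–Schwarz,

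$$
\mathbb P\Big(E,\ \sum_{i\in I}|a_i|^2\le B\Big)\le e^{B/2}\,\mathbb Q(E)^{1/2}\le\alpha.
$$

The validation perturbations have average norm at most $\epsilon m/(m-n)$. Theorem 1 of [1] states that the means of $\bar h$ under two distributions at $W_1$ distance at most $r$ differ by at most $\psi(r)$. We apply it to the clean and poisoned empirical validation distributions.

Finally, Hoeffding's inequality for the validation noise shows that $\hat A$ exceeds the average of $\bar h(x_i+a_i)$ over $i\notin I$ by more than $u$ with probability at most $\alpha$. A union bound completes the proof. ∎
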